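\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Universality of the Randomized SVD Error for Stacks of Independent Sketches with Gaussian-Size Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akhtiamov, Ghane and Hassibi gave a formula $\Theta(k)$, in terms of the singular values and a filter $\chi$, for the squared Frobenius error of the Randomized Singular Value Decomposition (RSVD) with $k$ Gaussian test vectors. They asked whether other test matrices share it. We prove such a universality theorem for test matrices made of $\zeta$ independent blocks of $b$ columns. Each block need only be isotropic and approximate matrix--vector products with at most the Gaussian variance, up to a lower-order term. For every input matrix, with probability $1-\eps$, the error is at most $(1+\eps)\Theta((1-\eps)k)$ once $\zeta\gtrsim\eps^{-8}+\eps^{-1}\log\log(4b)$. It is also at least $(1-\eps)\Theta((1+\eps)k)$ when $|\chi(\sigma)|/\sigma$ is nondecreasing, as for the plain RSVD and power iteration. The theorem covers sparse, Hadamard and Toeplitz blocks, and independent entries with bounded fourth moments. For this class the order $\log\log b$ is optimal. For the fully random SparseStack we remove it: $O(\eps^{-8})$ nonzeros per row suffice in every dimension, while no fixed sparsity reproduces the formula exactly.
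\end{abstract}

\section{Introduction}

The RSVD \cite{hmt} approximates a matrix $A$ by projecting it onto the range of $A\Omega$, where $\Omega$ is a random test matrix. For Gaussian $\Omega$, the error can be predicted from the singular values by solving one scalar equation \cite{agh,dllm}. Fast implementations replace the Gaussian matrix by a sparse or structured one, and experiments find nearly the same error \cite{cemt,ew}. Explaining this agreement is posed as a problem in \cite{agh} and in \cite{ew}. Two features make it difficult. The singular vectors of $A$ can be aligned with the structure of $\Omega$. The singular values can also span arbitrarily many orders of magnitude, so that missing one direction ruins the relative error.

We show that stacking independent sketches overcomes both difficulties. A single CountSketch, for example, multiplies matrices as accurately as a Gaussian sketch, yet can be a poor test matrix for the RSVD. If a few independent sketches with this accuracy are placed side by side, the Gaussian prediction holds on every input, up to a small relative change in the error and in the number of test vectors. The upper bound holds for all filters, and the lower bound for a class that contains power iteration. For fixed accuracy, order $\log\log b$ blocks of width $b$ always suffice and are sometimes needed. A constant number suffices for fully random CountSketch blocks.

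\section{Preliminaries}

\subsection{Randomized SVD}

Let $A=\sum_{j=1}^m\sigma_ju_jv_j^T\in\R^{n\times d}$ be a compact SVD, with $\sigma_1\ge\dots\ge\sigma_m>0$. A \emph{filter} is a real function $\chi$, and $\chi(A)=\sum_j\chi(\sigma_j)u_jv_j^T$. Given $\Omega\in\R^{d\times k}$, the algorithm is:
\begin{itemize}
\item Form $\chi(A)\Omega$ and an orthonormal basis $Q$ of its range.
\item Return $\widehat A=Q(Q^TA)$.
\end{itemize}
We study $\Err=\|A-\widehat A\|_F^2$. We call $\chi$ \emph{amplifying} if $|\chi(\sigma)|/\sigma$ is nondecreasing on the singular values of $A$. Power iteration, $\chi(\sigma)=\sigma^{2q+1}$, is amplifying for every $q\ge0$, and $q=0$ is the plain RSVD.

Let $p$ be the rank of $\chi(A)$. For real $0<x<p$, define $\theta(x)>0$ and $\Theta(x)$ by
\begin{equation}\label{eq:Theta}
\sum_{j=1}^m\frac{\theta(x)\chi(\sigma_j)^2}{1+\theta(x)\chi(\sigma_j)^2}=x,
\qquad
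\Theta(x)=\sum_{j=1}^m\frac{\sigma_j^2}{1+\theta(x)\chi(\sigma_j)^2}.
\end{equation}
For $x\ge p$, put $\Theta(x)=\Theta_\infty:=\sum_{j:\chi(\sigma_j)=0}\sigma_j^2$. The function $\Theta$ is nonincreasing, and $\Theta(k)$ is the prediction of \cite[Theorems 2 and 3]{agh} for the mean Gaussian error. We take only the formula from that paper. Our proofs are self-contained.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $C$ is an absolute constant that may change from line to line.

\subsection{Related Works}

The unfiltered formula appears in Derezi\'nski, Liang, Liao and Mahoney \cite{dllm}, for sub-Gaussian sketches under a stable-rank condition on $A$. Derezi\'nski \cite{der} extended it to sketches sparsified by leverage scores. Related limits are known in the proportional regime for independent-entry and asymptotically free sketches \cite{lejeune}. Yang \cite{yang} characterized the sketches whose mean error matches the Gaussian one at fixed width when the right singular vectors are Haar distributed. Epperly and Webber \cite{ew} found the sharp worst-case mean error for rotation-invariant sketches and gave numerical evidence of universality.

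For fast sketches on a fixed input, the usual route is a subspace embedding or injection. A representative result concerns the SparseStack of Kane and Nelson \cite{kn}, defined below.

\begin{theorem}[Theorems 1.3 and 1.7 in \cite{cemt}]\label{thm:cemt}
For a target rank $r$, there are $k=O(r)$ and $\zeta=O(\log r)$ such that the plain RSVD with a SparseStack having $\zeta$ nonzeros per row satisfies $\Err\le C\sum_{j>r}\sigma_j^2$ with probability at least $4/5$.
\end{theorem}

Heidary \cite{heidary} proved the conjectured subspace embedding bounds for the SparseStack, again with logarithmic sparsity. This route does not reach constant sparsity, where the injectivity constant tends to zero \cite{hrt}. Our results go beyond these works in three respects.
\begin{enumerate}
\item \textbf{Every input.} There is no assumption on the spectrum, the singular vectors or the dimensions of $A$.
\item \textbf{A class of sketches.} The hypothesis on each block involves only its second and fourth moments.
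\item \textbf{The full prediction at constant sparsity.} For the SparseStack, two-sided bounds in terms of $\Theta$ replace the constant in Theorem~\ref{thm:cemt}, and the sparsity depends only on the accuracy.
\end{enumerate}

Several of our tools have precedents. Adding samples while lowering a ridge parameter comes from the barrier method \cite{bss,sv} and from the martingale analysis of Cheng and Montanari \cite{cm}. Correcting a residual with fresh measurements is in the spirit of Gross's golfing scheme \cite{gross}. Inequality \eqref{eq:bicrit} is a form of the bicriterion concentration inequality of Alon et al.\ \cite{alon}.

\section{Main Results}

We first define the test matrices.

\begin{definition}[Regular block]
Let $\kappa\ge1$. A random $\Psi\in\R^{d\times b}$ is \emph{$\kappa$-regular} if $\E\Psi\Psi^T=I$ and, for every matrix $B$ with $d$ columns and every unit vector $y\in\R^d$,
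\begin{equation}\label{eq:reg}
\E\|B\Psi\Psi^Ty-By\|^2\le\frac{\|B\|_F^2+\kappa\|B\|^2}{b}.
\end{equation}
\end{definition}

For independent $\mathcal N(0,1/b)$ entries, the left side equals $(\|B\|_F^2+\|By\|^2)/b$. Thus \eqref{eq:reg} is the familiar approximate matrix multiplication property \cite{sarlos}, with the Gaussian coefficient in front of $\|B\|_F^2$.

\begin{definition}[Stacks]
A \emph{$\kappa$-regular stack} is a matrix $\Omega=[\Omega_1,\dots,\Omega_\zeta]$ with independent $\kappa$-regular blocks $\Omega_a\in\R^{d\times b}$. It has $k=\zeta b$ columns. It is a \emph{SparseStack} if each row of each block has one nonzero entry, equal to $\pm1$, with all positions and signs independent and uniform. Such a block is called a CountSketch.
\end{definition}

\subsection{Main Theorems}

\begin{theorem}[Universality]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$ and let $\Omega$ be a $\kappa$-regular stack with
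\begin{equation}\label{eq:zeta}
\zeta\ge C\bigl(\kappa^2\eps^{-8}+\eps^{-1}\log\log(4b)\bigr).
\end{equation}
For every fixed matrix $A$ and filter $\chi$, with probability at least $1-\eps$,
\begin{equation}\label{eq:upper}
\Err\le(1+\eps)\,\Theta\bigl((1-\eps)k\bigr),
\end{equation}
and, if $\chi$ is amplifying,
\begin{equation}\label{eq:lower}
\Err\ge(1-\eps)\,\Theta\bigl((1+\eps)k\bigr).
\end{equation}
\end{theorem}

\begin{theorem}[Dimension-free sparsity]\label{thm:sparse}
If $\Omega$ is a SparseStack, Theorem~\ref{thm:main} holds with \eqref{eq:zeta} replaced by $\zeta\ge C\eps^{-8}$.
\end{theorem}

\begin{remark}
We state the results in probability because a discrete sketch can miss a dominant direction with positive probability, which makes the worst-case mean relative error infinite \cite{yang}. Also, without a shift in $k$, the prediction needs a restriction on the spectrum even for the Gaussian mean. Take $k-2$ very large singular values followed by a very long flat tail of energy $T$. The mean error approaches $(k-1)T$ \cite{ew}, whereas $\Theta(k)$ approaches $kT/2$.
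\end{remark}

\subsection{Implications}

Regularity is easy to check.

\begin{proposition}\label{prop:examples}
The following blocks are regular.
\begin{enumerate}
\item Let $\Phi\in\R^{d\times b}$ have unit rows $\phi_i$, and suppose that $\E\langle\phi_i,\phi_j\rangle^2$ has the same value $\nu\le1/b$ for all $i\ne j$. Multiply the rows by four-wise independent uniform signs, independent of $\Phi$. The result is $1$-regular. This covers CountSketch, even with pairwise independent positions, and sparse sign blocks with a fixed number of nonzeros per row. It also covers subsampled randomized Hadamard blocks and row-signed Toeplitz blocks with independent sign diagonals.
\item A column ($b=1$) with independent entries of mean zero, variance one and fourth moment at most $\mu$ is $\max\{1,\mu-2\}$-regular.
\end{enumerate}
\end{proposition}

In the second case $\zeta=k$, so \eqref{eq:zeta} only asks that $k\ge C\kappa^2\eps^{-8}$. The next result shows that the $\log\log b$ term, the growth of $\zeta$ as $\eps\to0$, and a restriction on the filter in \eqref{eq:lower} are all needed.

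\begin{proposition}\label{prop:sharp}
The following examples exist.
\begin{enumerate}
\item Let $b$ be a power of two, $\zeta\ge4$ and $\zeta2^\zeta\le\log_2b$. There is a stack of identically distributed $1$-regular blocks for which the plain RSVD of $A=I_{2b}$ has $\Theta(k/2)=0$, but $\Err\ge1$ with probability at least $1-\exp(-b^{1/4})$.
\item For a SparseStack with fixed $\zeta$ and $b\to\infty$, the plain RSVD of $A=I_{2k}$ has $\Theta(x)=2k-x$ for $x\le2k$, but $\Err\ge(1+e^{-2\zeta}-o(1))k$ with probability tending to one.
\item For a SparseStack with $b\to\infty$ and $\zeta\le(\log b)/8$, there are matrices and odd polynomial filters with $\Theta(3k/2)\ge1/4$ and $\Err\to0$ in probability.
\end{enumerate}
\end{proposition}

To obtain an asymptotic equivalence, call a sequence of triples $(A,\chi,k)$ with $k\to\infty$ \emph{stable} if
\[
\lim_{\eps\downarrow0}\ \limsup_{k\to\infty}\ \frac{\Theta((1-\eps)k)}{\Theta((1+\eps)k)}=1,
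\]
where the denominator is required to be positive for small $\eps$ and large $k$.

\begin{corollary}\label{cor}
Consider a stable sequence with amplifying filters. Then $\Err/\Theta(k)\to1$ in probability for regular stacks with bounded $\kappa$ and $\zeta/\log\log(4b)\to\infty$. For SparseStacks, this convergence holds for all such sequences if and only if $\zeta\to\infty$. With $\chi(\sigma)=\sigma^{2q+1}$ and fixed $q$, the following ensembles are stable.
\begin{itemize}
\item \textbf{(Bilevel ensemble.)} The top $r$ singular values are equal, the other $m-r$ are equal, and $\min\{|k-r|,\,m-k\}\ge ck$ for a fixed $c\in(0,1)$. The ratio of the two levels is unrestricted.
\item \textbf{(Power law ensemble.)} Here $\sigma_j=j^{-\alpha}$, with fixed $\alpha>1/2$ and $m/k\to\infty$. Put $\beta=2\alpha(2q+1)$ and $\sinc x=\sin(x)/x$. For the sketches above,
\begin{equation}\label{eq:power}
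\frac{\Err}{\sum_{j>k}\sigma_j^2}\longrightarrow
\frac{1}{\sinc(\pi/\beta)^{2\alpha-1}\,\sinc\bigl(\pi(2\alpha-1)/\beta\bigr)}
\quad\text{in probability.}
\end{equation}
\end{itemize}
\end{corollary}

For $q=0$, \eqref{eq:power} reads $\Err\sim k^{1-2\alpha}\sinc(\pi/(2\alpha))^{-2\alpha}$. The corresponding display in \cite[Corollary 1]{agh} omits a factor $k$.

\section{Our Approach}

\subsection{Variational reformulation}

Let $V\in\R^{d\times p}$ collect the $v_j$ with $\chi(\sigma_j)\ne0$. We may assume $p\ge1$. The blocks $\Psi_a=V^T\Omega_a$ are again $\kappa$-regular. Put
\[
N_a=\ker\Psi_1^T\cap\dots\cap\ker\Psi_a^T,\qquad N_0=\R^p .
\]
For a regular block, write $\Delta=\Psi\Psi^T-I$. Then $\E\Delta=0$, and for every fixed $B\succeq0$,
\begin{equation}\label{eq:mom}
\E[\Delta B\Delta]\preceq\frac{\tr B+\kappa\|B\|}{b}\,I,
\qquad
\E\bigl(\tr B\Delta\bigr)^2\le\frac{2\kappa}{b}(\tr B)^2 .
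\end{equation}
The first inequality is \eqref{eq:reg} for $B^{1/2}$. For the second, \eqref{eq:reg} gives $\E(y^T\Delta y)^2\le2\kappa/b$ for unit $y$. Diagonalize $B$ and use Minkowski's inequality.

Fix a $p\times p$ matrix $D\succeq0$. For a subspace $N$ with orthonormal basis $U$, and $t>0$, define
\[
G(N,t)=U(U^TDU+tI)^{-1}U^T .
\]
We allow $t=0$ when $D$ is positive definite on $N$, and we set $G(\{0\},t)=0$. Equivalently,
\begin{equation}\label{eq:var}
v^TG(N,t)v=\max_{x\in N}\ \bigl\{2v^Tx-x^T(D+tI)x\bigr\}.
\end{equation}
Hence $G(N,t)$ increases with $N$, decreases with $t$, and has norm at most $1/t$. For $0<t'<t$, the matrices $G=G(N,t)$ and $\hG=G(N,t')$ commute, and
\begin{equation}\label{eq:res}
\hG-G=(t-t')\hG G,\qquad G\preceq\hG\preceq(t/t')\,G .
\end{equation}

The error and its prediction are two values of one function.

\begin{lemma}\label{lem:reform}
For $0<x<p$, let $D=\diag\bigl(1/(\theta(x)\chi(\sigma_j)^2)\bigr)$ and $W=\diag(\sigma_j^2)D$, indexed by the $j$ with $\chi(\sigma_j)\ne0$. Then
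\[
\tr G(N_0,1)=x,\qquad
\Theta(x)=\Theta_\infty+\tr WG(N_0,1),\qquad
\Err=\Theta_\infty+\tr WG(N_\zeta,0).
\]
\end{lemma}

\begin{proof}
Since $G(N_0,1)=(D+I)^{-1}$, the first two identities restate \eqref{eq:Theta}. In the basis of left singular vectors, the range of $\chi(A)\Omega$ is the range of $D^{-1/2}V^T\Omega$. Its orthogonal complement in $\R^p$ is $D^{1/2}N_\zeta$, with projector $D^{1/2}G(N_\zeta,0)D^{1/2}$. The directions annihilated by the filter contribute $\Theta_\infty$.
\end{proof}

We will move from $(N_0,1)$ to $(N_\zeta,0)$, lowering the ridge $t$ each time a block is revealed. The key lemma says how much ridge one block can replace.

\begin{lemma}\label{lem:step}
Fix $N$ and $0<t'<t$, and put $s=t-t'$. For a $\kappa$-regular block $\Psi$, let $G=G(N,t)$, $\hG=G(N,t')$ and $G'=G(N\cap\ker\Psi^T,t')$. Then
\[
G'\preceq G+\Xi,\qquad \Xi:=-sG^2-2sG\Delta G+s^2G\Delta\hG\Delta G .
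\]
Moreover, $\E\Xi\preceq0$ whenever
\begin{equation}\label{eq:budget}
s\bigl(\tr\hG+\kappa\|\hG\|\bigr)\le b .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $v$ and $w=v-s\Psi\Psi^TGv=(I-sG)v-s\Delta Gv$ have the same inner product with every element of $\ker\Psi^T$. By \eqref{eq:var}, $v^TG'v=w^TG'w\le w^T\hG w$. Expanding with $\hG(I-sG)=G$ gives $w^T\hG w=v^T(G+\Xi)v$. The last claim follows from \eqref{eq:mom}.
\end{proof}

While $\tr G$ is of order $k$, condition \eqref{eq:budget} lets a rescaled ridge $\tau\approx t\zeta$ follow the map $\tau\mapsto\tau^2/(1+\tau)$. For large $\tau$ this subtracts about one per block, which produces the Gaussian formula. For small $\tau$ it squares, which produces the $\log\log b$ term.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:sparse}}

The argument uses Lemmas~\ref{lem:bulk}--\ref{lem:lower}, which are stated and proved in the Appendix.

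\begin{proof}[Proof of \eqref{eq:upper}]
If $(1-\eps)k<p$, take $D$ and $W$ from Lemma~\ref{lem:reform} with $x=(1-\eps)k$. Otherwise take $D=W=0$. In both cases $\tr(D+I)^{-1}\le(1-\eps)k$. Set
\[
t=c\,\eps^5/\kappa,\qquad z=\lfloor\eps\zeta/8\rfloor,\qquad h=\zeta-2z,
\]
with $\kappa=1$ for a SparseStack. We first choose the absolute constant $c$ small and then the constant in the theorems large. In particular, $z\ge32$, $zb\ge\eps k/16$ and $k\ge1/t$. We reveal the blocks in three stages, each time conditioning on the earlier ones.

\emph{Stage 1: the first $h$ blocks.} By Lemma~\ref{lem:bulk}, except with probability $C\kappa/(\eps^2t\zeta)\le\eps/8$,
\[
\tr G(N_h,t)\le k,\qquad \tr WG(N_h,t)\le(1+\eps/4)\tr WG(N_0,1).
\]

\emph{Stage 2: the next $z$ blocks.} Except with probability $\delta=\eps/8$, the matrix $D$ is positive definite on $N_{h+z}$ and
\[
\tr G(N_{h+z},0)\le Ck/\eps .
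\]
Under \eqref{eq:zeta} this follows from Lemma~\ref{lem:edge}, because $4\kappa t\zeta/\delta=32c\eps^4\zeta\le z/2$ and $2+\log_2\log_2(2b)\le z/2$. For a SparseStack it follows from Lemma~\ref{lem:sparse} with $y=k$, because $\sqrt t\,k/(\delta zb)\le128\sqrt c$. This is the only place where the two theorems differ.

\emph{Stage 3: the last $z$ blocks.} By Lemma~\ref{lem:correct} with $\eta=\eps/4$, except with probability $C\kappa t/\eps^4\le\eps/8$,
\[
\tr WG(N_\zeta,0)\le(1+\eps/4)^2\tr WG(N_h,t).
\]

Since $(1+\eps/4)^3\le1+\eps$, Lemma~\ref{lem:reform} gives \eqref{eq:upper} when $(1-\eps)k<p$. In the other case, $D=0$ is positive definite on $N_\zeta$, so $N_\zeta=\{0\}$ and $\Err=\Theta_\infty$. The total failure probability is at most $3\eps/8$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
Since $\Err\ge\Theta_\infty$, we may assume that $x=(1+\eps)k<p$. Take $D$ and $W$ from Lemma~\ref{lem:reform}, and write $\theta=\theta(x)$. Put
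\[
\pi_j=\frac{\theta\chi(\sigma_j)^2}{1+\theta\chi(\sigma_j)^2},
\qquad
w=\max_{i:\chi(\sigma_i)\ne0}\frac{\sigma_i^2}{1+\theta\chi(\sigma_i)^2}.
\]
Then $W\preceq w(D+I)$. Lemma~\ref{lem:lower} and monotonicity in $t$ show that, except with probability $C\kappa/(\eps^7\zeta)\le\eps/2$,
\begin{equation}\label{eq:additive}
\Err\ge\Theta((1+\eps)k)-\eps^2wk .
\end{equation}
We claim that $w\pi_j\le\sigma_j^2$ for every $j$. Let $i$ attain the maximum. If $\sigma_j\ge\sigma_i$, then $w\le\sigma_j^2$. If $\sigma_j<\sigma_i$, the amplifying property gives $w\pi_j\le\sigma_i^2\chi(\sigma_j)^2/\chi(\sigma_i)^2\le\sigma_j^2$.

Now $\sum_j\pi_j=(1+\eps)k$ and $\pi_j\le1$, so the Eckart--Young theorem yields
\[
\Err\ge\sum_{j>k}\sigma_j^2\ge w\sum_{j>k}\pi_j\ge\eps wk .
\]
Together with \eqref{eq:additive}, this gives $(1+\eps)\Err\ge\Theta((1+\eps)k)$, which implies \eqref{eq:lower}.
\end{proof}

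\section{Conclusion and Future Work}

For stacks of independent blocks, Gaussian accuracy in matrix multiplication implies Gaussian accuracy in the RSVD on every input, up to small relative changes in error and width. For amplifying filters the prediction is also a lower bound. At fixed accuracy and fixed $\kappa$, the number of blocks needed is of order $\log\log b$ in the worst case, and is constant for the SparseStack.

We have not optimized the exponent $8$ or the constants, so the theorems give no numerical guarantee at the smallest sparsities used in practice. Proposition~\ref{prop:sharp} shows only that order $\log(1/\eps)$ nonzeros per row are necessary. Closing this gap is a natural next question, as is deciding whether Hadamard blocks need the $\log\log b$ term.

\section{Appendix}

\subsection{Technical Lemmata}

In this subsection, $D,W\succeq0$ are arbitrary fixed $p\times p$ matrices and $0<\eps\le1/2$. All blocks are independent, $\kappa$-regular and of width $b$, and $k=\zeta b$. To \emph{cut} a subspace by some blocks means to intersect it with the kernels of their transposes.

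\begin{lemma}\label{lem:bulk}
Let $\tr(D+I)^{-1}\le(1-\eps)k$, $0<t<1$ and $(1-\eps/4)\zeta\le h\le\zeta$. With probability at least $1-C\kappa/(\eps^2t\zeta)$,
\[
\tr G(N_h,t)\le k,\qquad \tr WG(N_h,t)\le(1+\eps/4)\tr W(D+I)^{-1}.
\]
\end{lemma}

\begin{proof}
We may assume $\eps t\zeta\ge12\kappa$, since the claim is otherwise empty. Put $s=(1-t)/h\le2/\zeta$, $t_a=1-as$ and $G_a=G(N_a,t_a)$. For each weight $B\in\{I,W\}$, let $Z_a=\tr BG_a$. Let $T$ be the first $a$ at which $Z_a>(1+\eps/4)Z_0$ for one of the two weights. If $Z_0=0$, then $B=0$ and that weight can be ignored.

Condition on the first $a$ blocks, with $a<T$ and $a<h$. Use the notation of Lemma~\ref{lem:step} for the step from $t_a$ to $t_{a+1}$. We have $\tr G\le(1-\eps/2)k$, so \eqref{eq:res} gives
\[
\tr\hG+\kappa\|\hG\|\le(1+s/t)(1-\eps/2)k+\frac\kappa t
\le(1-\eps/2)k+\frac{3\kappa k}{t\zeta}\le(1-\eps/4)k\le\frac bs .
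\]
Thus \eqref{eq:budget} holds. Define
\[
\xi_{a+1}=\min\{\tr B(\hG-G),\ \tr B\Xi\}.
\]
Then $Z_{a+1}-Z_a\le\xi_{a+1}$, and $\xi_{a+1}$ has nonpositive conditional mean.

The first entry of the minimum lies in $[0,sZ_a/t_{a+1}]$. The last term of $\Xi$ is positive semidefinite, and $\tr BG^2\le Z_a/t_{a+1}$. Hence
\[
|\xi_{a+1}|\le sZ_a/t_{a+1}+2s\,|\tr(GBG\Delta)| .
\]
By \eqref{eq:mom} and $Z_a\le2Z_0$, the conditional second moment of $\xi_{a+1}$ is at most $64\kappa Z_0^2s^2/t_{a+1}^2$.

Let $M$ be the martingale obtained by centering the $\xi_a$, summing, and stopping at $T$. Then $Z_{a\wedge T}-Z_0\le M_a$. Since $\sum_{a=1}^hs^2/t_a^2\le s^2/t^2+s/t\le4/(t\zeta)$, we get $\E M_h^2\le256\kappa Z_0^2/(t\zeta)$. Doob's inequality, applied to both weights, gives $\Pr(T\le h)\le C\kappa/(\eps^2t\zeta)$.
\end{proof}

The next two lemmata remove the remaining ridge, with only a crude bound on the trace.

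\begin{lemma}\label{lem:edge}
Fix $N$ and $t>0$ with $\tr G(N,t)\le k$, and let $0<\delta<1$. Let $N'$ be $N$ cut by $z$ blocks, where
\[
z\ge4\kappa t\zeta/\delta+2+\log_2\log_2(2b).
\]
With probability at least $1-\delta$, the matrix $D$ is positive definite on $N'$ and $\tr G(N',0)\le2k/\delta$.
\end{lemma}

\begin{proof}
Put $L=2\kappa k/\delta$, $\tau_0=tL/b$, $\tau_{i+1}=\tau_i^2/(1+\tau_i)$ and $t_i=\tau_ib/L$. Let $N^{(i)}$ be $N$ cut by the first $i$ blocks, and let $G_i=G(N^{(i)},t_i)$. If $\tr G_i\le k/\delta$, then by \eqref{eq:res} the left side of \eqref{eq:budget} is at most
\[
(t_i-t_{i+1})\frac{t_i}{t_{i+1}}L=b\,(\tau_i-\tau_{i+1})\frac{\tau_i}{\tau_{i+1}}=b .
\]
So $\tr G_i$, stopped when it first exceeds $k/\delta$, is a nonnegative supermartingale. With probability at least $1-\delta$ it never exceeds $k/\delta$.

While $\tau_i\ge1$, each step lowers it by at least $1/2$. After at most $2\tau_0+1$ steps it is therefore at most $1/2$. Since $\tau_{i+1}\le\tau_i^2$, another $\lceil\log_2\log_2(2b)\rceil$ steps bring it to at most $1/b$. Hence some $i\le z$ has $\tau_i\le1/b$.

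For this $i$, we have $t_i\|G_i\|\le t_ik/\delta\le1/2$. The compression of $D$ to $N^{(i)}$ thus has all eigenvalues at least $t_i$. It follows that $G(N',0)\preceq G(N^{(i)},0)\preceq2G_i$.
\end{proof}

\begin{lemma}\label{lem:sparse}
There is an absolute constant $c_0>0$ with the following property. Fix $N$, $0<t\le c_0$, $0<\delta<1$ and $y\ge\max\{\tr G(N,t),1/t\}$. Let $N'$ be $N$ cut by $z\ge32$ blocks $V^T\Omega_a$, where $V$ is a fixed isometry and $[\Omega_1,\dots,\Omega_z]$ is a SparseStack. If $\sqrt t\,y\le c_0\delta zb$, then with probability at least $1-\delta$, the matrix $D$ is positive definite on $N'$ and $\tr G(N',0)\le Cy$.
\end{lemma}

There are too few blocks to spend a fresh one at each scale. We spend thin random sets of columns instead. Given the sketch, such a set is an unbiased sample of its columns. Given the columns outside the set, the columns inside it are still random.

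\begin{proof}
The case $N=\{0\}$ is trivial. By passing to an orthonormal basis of $N$, we may assume that $N=\R^p$. Let $\psi_1,\dots,\psi_\ell$, with $\ell=zb$, be the columns of $z^{-1/2}[\Omega_1,\dots,\Omega_z]$. For $J\subseteq[\ell]$, split $\sum_{j\in J}\psi_j\psi_j^T$ into its diagonal and off-diagonal parts. Let $\Gamma_J$ and $F_J$ be their compressions by $V$, and put
\[
H_J=D+\Gamma_J+F_J,\qquad K_J(u)=u(H_J+uI)^{-1}.
\]
Let $n_J(u)$ count the eigenvalues of $H_J$ that are at most $u$. Both $K_J$ and $n_J$ decrease as $J$ grows.

The quadratic forms of $H_{[\ell]}$ and $D$ agree on $N'$. By \eqref{eq:var}, it suffices to show that $H_{[\ell]}$ is invertible with $\tr H_{[\ell]}^{-1}\le Cy$. For $K\succeq0$, we use the seminorm $[F]_K=\|K^{1/2}FK^{1/2}\|_F=(\tr KFKF)^{1/2}$ on symmetric matrices. It is nondecreasing in $K$.

\emph{Step 1: a counting inequality.} Call a coordinate of $\R^d$ \emph{bad} for $J$ if fewer than $z/2$ of its $z$ nonzeros lie in the columns $J$. Let $B_J$ be the compression by $V$ of the projector onto the bad coordinates. Then $\Gamma_J\succeq(I-B_J)/2$.

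Let $u\le t\le1/4$. Let $\Pi$ be the spectral projector of $H_J$ for $[0,u]$, and let $n=n_J(u)$. Since $\Pi\preceq2K_J(u)$,
\[
\frac n4-\frac12\tr\Pi B_J\le\tr\Pi(D+\Gamma_J-H_J)=-\tr\Pi F_J\le2\sqrt n\,[F_J]_{K_J(u)} .
\]
Using $8\sqrt n f\le n/2+32f^2$ and $\Pi\preceq2K_\emptyset(t)$, we obtain
\begin{equation}\label{eq:count}
n_J(u)\le8\tr\bigl(K_\emptyset(t)B_J\bigr)+64\,[F_J]_{K_J(u)}^2 .
\end{equation}

\emph{Step 2: scales and sampling.} Put $\varphi_i=t^{1/6}4^{-i}$, $u_i=\varphi_i^6$ and $\Lambda=4^6=u_i/u_{i+1}$. Take $c_0$ small enough that $\varphi_0\le1/16$. Let $i_*\ge0$ be the largest index with $u_{i_*}y\ge1$. For $i\le i_*$, let $J_i$ omit each element of $[\ell]$ independently with probability $\varphi_i$. Put $J_{i_*+1}=[\ell]$.

At scale $i\le i_*$, let $J=J_{i+1}$. Let $L$ contain each element of $J$ independently with probability $\rho=\varphi_i/4$. These sets are independent of the sketch, and $\E_J,\E_L$ denote averages over them with the sketch fixed. Define
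\[
K=K_{J\setminus L}(u_i),\qquad X=\tr K,\qquad \xi=[F_L]_K/X,\qquad R_i=\E_J\E_L\,\xi^2 .
\]
We have $\E_LF_L=\rho F_J$ and $K_J(u_i)\preceq K$. Jensen's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:jensen}
[F_J]_{K_J(u_i)}^2\le\rho^{-2}\bigl(\E_L[F_L]_{K_J(u_i)}\bigr)^2\le\rho^{-2}\,\E_LX^2\;\E_L\xi^2 .
\end{equation}

\emph{Step 3: the good event.} Fix $J$ and $L$, and condition on the columns outside $L$. This determines $\widetilde K=VKV^T$. Let $L_a$ be the part of $L$ in block $a$. The unrevealed nonzeros of that block have independent uniform signs and independent uniform positions in $L_a$. So the entries of $\sum_{j\in L}\psi_j\psi_j^T$ above the diagonal are centered and uncorrelated, with variances at most
\[
\nu=z^{-2}\sum_{a:L_a\ne\emptyset}|L_a|^{-1}.
\]
The conditional mean of $[F_L]_K^2$ is therefore at most $\nu\sum_{j,l}(\widetilde K_{jj}\widetilde K_{ll}+\widetilde K_{jl}^2)\le2\nu X^2$.

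Each $|L_a|$ is binomial with $b$ trials and success probability $\rho'\ge\varphi_i/8$. Since $\E(1+|L_a|)^{-1}\le1/(b\rho')$, we get $\E\nu\le16/(\varphi_i\ell)$ and $\E R_i\le32/(\varphi_i\ell)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
R_i\le\frac{2^{i+6}}{\delta\varphi_i\ell}\qquad\text{for all }i\le i_* .
\end{equation}
Fix a sketch that satisfies \eqref{eq:good}.

\emph{Step 4: a concentration inequality.} Let $f$ be a function on the subsets of a finite set, such that adding an element raises $f$ by an amount in $[0,1]$. Let $S_\varphi$ contain each element independently with probability $\varphi$. Then
\begin{equation}\label{eq:bicrit}
\E\exp f(S_{\varphi'})\le\exp\E f(S_\varphi)\qquad\text{for }\varphi'\le\varphi/2 .
\end{equation}
For one element this says $1+\varphi'(e^a-1)\le e^{\varphi a}$ for $a\in[0,1]$, which holds because $e^a-1\le2a$. The general case follows by induction, since averaging over some elements preserves the assumption on the increments of the others.

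\emph{Step 5: induction over scales.} Put
\[
y_i=\E_{J_i}\tr(H_{J_i}+u_iI)^{-1},\qquad Y=(4+18\Lambda)y,\qquad \lambda=\frac{2^{18}\sqrt t\,Y}{\delta\ell}.
\]
For small enough $c_0$, we have $\lambda\Lambda(4+18\Lambda)<1$. We show that $y_i\le Y$ for all $i\le i_*$. Clearly $y_0\le y$.

Suppose that $y_i\le Y$, and let $\bar X=u_iY\ge1$. The function $f(S)=\tr K_{[\ell]\setminus S}(u_i)$ has increments in $[0,1]$, by the Sherman--Morrison formula. Its mean at $S_{\varphi_i}$ is $u_iy_i\le\bar X$. The set $J\setminus L$ omits each column independently with probability at most $\varphi_i/2$. So \eqref{eq:bicrit} gives $\E_J\E_Le^{X-\bar X}\le1$. Since $(a_+)^2\le e^a$, the quantity $g_J=\E_L(X-\bar X)_+^2$ satisfies $\E_Jg_J\le1$.

If $g_J\le\bar X^2$, then $\E_LX^2\le4\bar X^2$, and we use \eqref{eq:count} and \eqref{eq:jensen}. Otherwise we use $n_J(u_i)\le2\E_LX\le4\sqrt{g_J}$. A coordinate is bad with probability at most $2^z\varphi_i^{z/2}\le\varphi_i^8$, and $\tr K_\emptyset(t)\le y$. Averaging over $J$ and using \eqref{eq:good} gives
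\begin{equation}\label{eq:levels}
\E_Jn_J(u_i)\le8\varphi_i^8y+256\rho^{-2}\bar X^2R_i+4
\le8\varphi_i^8y+\lambda32^{-i}u_iY+4 .
\end{equation}

Sorting the eigenvalues by scale shows that, for every $J$,
\[
\tr(H_J+u_{i+1}I)^{-1}\le2\tr(H_J+tI)^{-1}+\sum_{j\le i}\frac{n_J(u_j)}{u_{j+1}} .
\]
The sets $J_j$ can be coupled to increase with $j$. If $i<i_*$ and $y_0,\dots,y_i\le Y$, then \eqref{eq:levels} yields
\[
y_{i+1}\le2y+\Lambda\sum_{j\le i}\Bigl(8\varphi_j^2y+\lambda32^{-j}Y+\frac4{u_j}\Bigr)
\le(2+9\Lambda)y+2\Lambda\lambda Y\le Y .
\]
This completes the induction.

At scale $i_*$, the set $J=[\ell]$ is deterministic. Thus $B_J=0$ and $g_J\le1\le\bar X^2$, so only the middle term of \eqref{eq:levels} remains. Since $u_{i_*}y<\Lambda$, we get $n_{[\ell]}(u_{i_*})\le\lambda u_{i_*}Y<1$. All eigenvalues of $H_{[\ell]}$ therefore exceed $u_{i_*}$, and $\tr H_{[\ell]}^{-1}\le2y_{i_*}\le2Y$.
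\end{proof}

A last group of blocks turns the crude trace bound into a sharp bound for any weight.

\begin{lemma}\label{lem:correct}
Fix subspaces $N\supseteq N'$, with $D$ positive definite on $N'$, and let $t,\eta>0$. Let $N''$ be $N'$ cut by $z$ blocks. With probability at least $1-2\kappa t\tr G(N',0)/(\eta^2zb)$,
\[
\tr WG(N'',0)\le(1+\eta)^2\tr WG(N,t).
\]
\end{lemma}

\begin{proof}
Write $G=G(N,t)$, $K=G(N',0)$ and $\|v\|_B=(v^TBv)^{1/2}$. Let $\bar\Delta$ be the average of the $z$ matrices $\Delta$. By independence and \eqref{eq:mom}, $\E[\bar\Delta K\bar\Delta]\preceq2\kappa(\tr K)I/(zb)$.

Fix $v$ and put $y=Gv$. Then $(D+tI)y-v$ is orthogonal to $N$, and $\|y\|_D\le\|v\|_G$. Every $x\in N''$ satisfies $\bar\Delta x=-x$, so
\[
v^Tx=y^TDx-t(\bar\Delta y)^Tx\le\bigl(\|v\|_G+t\|\bar\Delta y\|_K\bigr)\|x\|_D .
\]
By \eqref{eq:var}, $\|v\|_{G(N'',0)}\le\|v\|_G+t\|\bar\Delta Gv\|_K$. Apply this to the columns of $W^{1/2}$ and use Minkowski's inequality:
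\[
\sqrt{\tr WG(N'',0)}\le\sqrt{\tr WG}+\sqrt R,\qquad R=t^2\tr(WG\bar\Delta K\bar\Delta G).
\]
Since $tG^2\preceq G$, we have $\E R\le2\kappa t(\tr K)(\tr WG)/(zb)$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\tr(D+I)^{-1}=(1+\eps)k$ and $W\preceq w(D+I)$, with $w>0$. With probability at least $1-C\kappa/(\eps^7\zeta)$,
\[
\tr WG(N_\zeta,\eps/8)\ge\tr W(D+I)^{-1}-\eps^2wk .
\]
\end{lemma}

\begin{proof}
We may assume $\zeta\ge32/\eps^2$. Put $t=\eps/8$, $s=(1-t)/\zeta$, $t_a=1-as$ and $G_a=G(N_a,t_a)$. Let $T$ be the first $a$ with $\tr G_a<(1+\eps/2)k$. Condition on the first $a$ blocks, with $a<T$ and $a<\zeta$. Use the notation of Lemma~\ref{lem:step} for the next step.

Let $P$ be the orthogonal projector onto the range of $\hG^{1/2}\Psi$. Substituting $x=\hG^{1/2}x'$, with $x'\in N_a$, in \eqref{eq:var} gives
\[
G'=\hG-\hG^{1/2}P\hG^{1/2}.
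\]
Put $\gamma=\tr\hG/b$, $S=\Psi^T\hG\Psi$ and $M=\hG^{1/2}\Psi\Psi^T\hG^{1/2}$. By isotropy and \eqref{eq:mom},
\[
\E\|S-\gamma I_b\|_F^2=\tr\hG^2+\E\tr(\hG\Delta\hG\Delta)-\frac{(\tr\hG)^2}{b}\le\frac{2\kappa\tr\hG}{t}.
\]
The matrices $S$ and $M$ have the same nonzero eigenvalues, and $P$ projects onto the range of $M$. Hence $\varrho=\|P-M/\gamma\|_*$ is at most $\sqrt b\,\|S-\gamma I_b\|_F/\gamma$. Since $\tr\hG\ge k$,
\begin{equation}\label{eq:rho}
\E\varrho^2\le\frac{2\kappa b^2}{t\zeta}.
\end{equation}

From $D+I\preceq(D+t_{a+1}I)/t$ we get $\|\hG^{1/2}W\hG^{1/2}\|\le w/t$. Therefore
\begin{equation}\label{eq:drift}
\tr W(G'-G)\ge\tr W\bigl(s\hG G-\hG^2/\gamma\bigr)-\frac{\tr(\hG W\hG\Delta)}{\gamma}-\frac wt\,\varrho .
\end{equation}
The first term is nonnegative. Indeed, $\hG^2\preceq(1+s/t)\hG G$ by \eqref{eq:res}, while
\[
s\gamma\ge(1-\eps/8)(1+\eps/2)\ge1+\eps/4\ge1+s/t .
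\]
The second term has conditional mean zero. Since $\tr(\hG W\hG)\le(w/t)\tr\hG$, its conditional second moment is at most $2\kappa bw^2/t^2$, by \eqref{eq:mom}.

Sum \eqref{eq:drift} up to time $T$. Apply Doob's inequality to the second terms, and Minkowski's inequality with \eqref{eq:rho} to the third. This gives a random variable $R_W\ge0$ with
\[
\tr WG_{a\wedge T}\ge\tr WG_0-R_W\quad\text{for all }a\le\zeta,
\qquad
\E R_W^2\le\frac{C\kappa w^2k^2}{t^3\zeta}.
\]
The same holds with $(I,1)$ in place of $(W,w)$. Except with probability $C\kappa/(\eps^7\zeta)$, both $R_W\le\eps^2wk$ and $R_I\le\eps^2k\le\eps k/2$. The second bound forces $T>\zeta$, and the first then gives the claim.
\end{proof}

\subsection{Propositions}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
It suffices to check isotropy and the first inequality of \eqref{eq:mom}.

1) The matrix $\Delta$ has zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $\nu$. For $B\succeq0$,
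\[
\E[\Delta B\Delta]=\nu\bigl((\tr B)I+B-2\diag B\bigr)\preceq(\tr B+\|B\|)I/b .
\]
For CountSketch, $\nu$ is the collision probability $1/b$. For $s$ independent entries $\pm s^{-1/2}$ in uniformly chosen positions of each row, $\nu=s^{-2}b(s/b)^2=1/b$. For $b$ columns sampled from a $d\times d$ Hadamard matrix and scaled by $b^{-1/2}$, we get $\nu=1/b$ with replacement and $\nu=(d-b)/(b(d-1))$ without. For a Toeplitz block, $b\langle\phi_i,\phi_j\rangle$ is a sum of $b$ products of distinct pairs of independent signs, so $\nu=1/b$.

2) If $\mu_i$ is the fourth moment of entry $i$, then $\E[\Delta B\Delta]=(\tr B)I+B+\diag((\mu_i-3)B_{ii})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
1) Index the $d=2b$ coordinates by a vector space over $\mathbb F_2$. For block $a$, choose a uniform nonzero vector $g_a$. Its $b$ columns are supported on the pairs $\{x,x+g_a\}$, and all nonzero entries are independent uniform signs. Proposition~\ref{prop:examples} applies with $\nu=1/(2b-1)$. Since $k/2\ge2b$, we have $\Theta(k/2)=0$.

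Condition on the $g_a$. Their span has at most $2^\zeta$ elements, so it has at least $2b\,2^{-\zeta}$ cosets. The indicator of a coset is orthogonal to all columns of $\Omega$ if each column supported in that coset has two opposite signs. This has probability at least $2^{-\zeta2^{\zeta-1}}$, independently across cosets. Since $\zeta+\zeta2^{\zeta-1}\le\frac34\log_2b$, some coset succeeds with probability at least $1-\exp(-b^{1/4})$. Then $\Omega$ has rank less than $2b$, and $\Err\ge1$.

2) Let $Z$ count the columns of $\Omega$ that vanish on the first $2k$ coordinates. Its mean is $k(1-1/b)^{2k}$. Its indicators are negatively correlated within a block and independent across blocks, so its variance is at most its mean. For fixed $\zeta$, it follows that $Z/k\to e^{-2\zeta}$ in probability. Finally, $\Err=2k-\operatorname{rank}\Omega\ge k+Z$.

3) Now $\E Z\ge ke^{-4\zeta}\ge\sqrt b$, so $Z\ge1$ with probability tending to one. Let $d=2k+k^2$. Let $v$ be a unit vector supported on the last $k^2$ coordinates, whose entries there are linearly independent over $\mathbb Q$. Put
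\[
A=vv^T+k^{-1}\sum_{j\le2k}e_je_j^T,
\]
and choose an odd cubic with $\chi(1)=\chi(1/k)=1$. Then $\Theta(3k/2)\ge1-(3k/2)/(2k+1)\ge1/4$.

With probability at least $1-ke^{-k}$, every column of $\Omega$ meets the support of $v$, and so has a nonzero inner product with $v$. Any column counted by $Z$ is then mapped by $\chi(A)$ to a nonzero multiple of $v$. Hence $\Err\le2/k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

For each fixed $\eps$, Theorem~\ref{thm:main} or Theorem~\ref{thm:sparse} applies eventually. Since $\Theta(k)$ lies between $\Theta((1+\eps)k)$ and $\Theta((1-\eps)k)$, stability gives the convergence. Conversely, the sequence $A=I_{2k}$ is stable. By Proposition~\ref{prop:sharp}, convergence fails for SparseStacks along any subsequence on which $\zeta$ is constant.

\textbf{Bilevel ensembles.} Let $\pi_j$ be the summands in the first equation of \eqref{eq:Theta}. Then
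\[
\frac{dx}{d\log\theta}=\sum_j\pi_j(1-\pi_j)\ge\frac12\bigl|x-\#\{j:\pi_j>1/2\}\bigr| .
\]
The count is $0$, $r$ or $m$. For $|x-k|\le\eps k$ and $\eps\le c/2$, the right side is at least $ck/4$. Therefore
\[
\frac{\Theta((1-\eps)k)}{\Theta((1+\eps)k)}\le\frac{\theta((1+\eps)k)}{\theta((1-\eps)k)}\le e^{8\eps/c}.
\]

\textbf{Power law ensembles.} Write $\theta=a^\beta$. For $a$ of order $k$, both sums in \eqref{eq:Theta} are Riemann sums in the variable $j/a$. Use
\[
\int_0^\infty\frac{u^{\mu-1}}{1+u^\beta}\,du=\frac{\pi/\beta}{\sin(\pi\mu/\beta)}
\]
with $\mu=1$ and $\mu=\beta-2\alpha+1$. For $x$ a fixed multiple of $k$, monotonicity of the first sum gives $a\sim x\sinc(\pi/\beta)$. The second sum then gives
\[
\Theta(x)\sim\frac{\bigl(x\sinc(\pi/\beta)\bigr)^{1-2\alpha}}{(2\alpha-1)\sinc\bigl(\pi(2\alpha-1)/\beta\bigr)} .
\]
This proves stability. Dividing by $\sum_{j>k}\sigma_j^2\sim k^{1-2\alpha}/(2\alpha-1)$ gives \eqref{eq:power}. \qed

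\end{document}
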